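# Locating Objects by DC Optimization: A Short Proof Using Inscribed Balls

Claude

*Autonomous unpublished manuscript*

Let $S$ be a nonempty proper convex subset of $\mathbb R^d$, and let $f$ be a map whose components are given as differences of convex (DC) functions. Blanquero, Carrizosa, and Hansen found explicit DC decompositions for the distance from $f(t)$ to $S$ and, in the plane, to its complement and its boundary. We obtain all three, in every dimension, from a single convex minimization over the balls contained in $S$. Their convexity proof needs no separation or minimax theorem. Circular arcs, finite unions, and the objective of the associated location model are also covered.

*Key words:* DC decomposition; location of objects; signed distance; inscribed balls

*MSC subject classification:* Primary: 90B85; secondary: 90C26, 26B25

## 1. Introduction.

Placing an object near some points and far from others, by rotating and translating it, is usually a nonconvex problem. DC optimization can solve it globally, provided that the objective is written explicitly as a difference of convex functions. Existence theorems, such as those of Hartman [3] for compositions and of Pokorný and Zajíček [6] for distances, are not enough for this purpose.

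In Blanquero et al. [2], the task is reduced to decomposing the distance from a DC map $f(t)$ to the object. That paper has no statement labeled as a theorem. We take its main result to be the decompositions for a convex set, its complement, and its boundary (Propositions 5.1, 5.6, and 5.7 there). The first is proved by dualizing the norm and applying a minimax theorem. The second is a separate computation with supporting hyperplanes, and the third combines the two. The objective is then handled by a result on gauges from Blanquero and Carrizosa [1].

In Veselý and Zajíček [7, Proposition 4.1], an explicit composition theorem is given for Lipschitz DC maps; see also [8, Proposition 1.3]. It rests on the equivalence between two descriptions of a control function, one by linear functionals and one by an inequality. For a convex outer function one can instead take a supremum over supporting affine functions, as in the recent account of Zhang [9, Lemma 2.2].

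In Hiriart-Urruty [4], the signed distance to a set is studied; see also Luo et al. [5]. The shortest route to the main result that we can assemble from earlier work has three steps. One proves that the signed distance to a convex set is convex, proves that it is Lipschitz, and proves a composition theorem to apply to it.

The proof below uses neither of these two properties of the signed distance. It needs a composition rule only for the norm, and that rule follows from monotonicity alone. One minimization over inscribed balls then gives the three decompositions together. The complete argument consists of Propositions 2.1, 3.1, and 5.1. Supporting hyperplanes enter only afterwards, in §5.2, because the formulas of [2] are written in terms of them and we check that ours are the same.

The ingredients have precedents, and the contribution lies in combining them. Adding a linear term to make a convex function monotone is a familiar device, and the statement of Proposition 2.1 is essentially contained in [7]. Formula (1) is a geometric form of the infimal convolution formula for the signed distance, which we recall from [4]. Joint convexity of a corrected norm, followed by minimization in the other variable, occurs in the proof of the inverse function theorem of [7] as presented in [9, Proposition 4.12].

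We give the composition rule in §2 and the formula with inscribed balls in §3. The location model is reduced to distances in §4. The main result is proved in §5, together with the cases of arcs and unions, and §6 contains examples. Two auxiliary formulas of [2] need correction; see Remarks 4.1 and 5.2.

## 2. DC functions: a composition rule.

Throughout, $\Gamma\subset\mathbb R^k$ is convex, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th unit vector. A *DC decomposition* of $f\colon\Gamma\to\mathbb R^m$ is a representation $f=f^+-f^-$ in which all components $f_j^+,f_j^-$ are finite convex functions on $\Gamma$.

Besides the convexity of sums and maxima of convex functions, we use two standard consequences of the definition of convexity.

- **Monotone composition.** If $G$ is convex and componentwise nondecreasing, and $g_1,\dots,g_q$ are convex with $(g_1,\dots,g_q)$ taking values in the domain of $G$, then $G(g_1,\dots,g_q)$ is convex.
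- **Partial minimization.** If $H$ is convex on a convex set $Z\subset\Gamma\times\mathbb R^q$, and $\inf\{H(t,z)\colon (t,z)\in Z\}$ is finite for every $t\in\Gamma$, then this infimum is convex in $t$.

**Proposition 2.1.** *Let $g\colon\mathbb R^m\to\mathbb R$ be convex, with $|g(x+se_j)-g(x)|\le M_js$ for all $x$, all $s\ge0$, and $j=1,\dots,m$. If $f=f^+-f^-$ is a DC decomposition, then*
$$g\circ f+\sum_{j=1}^mM_j(f_j^++f_j^-)$$
*is convex.*

**Proof.** The function
$$G(y,z)=g(y-z)+\sum_{j=1}^mM_j(y_j+z_j)$$
is convex. It is also nondecreasing: raising $y_j$ or $z_j$ by $s$ adds $M_js$ to the sum and lowers the first term by at most $M_js$. Hence $G(f^+,f^-)$ is convex. □

## 3. Distance to a set.

Let $\emptyset\ne S\subsetneq\mathbb R^d$, with complement $S^c$ and boundary $\operatorname{bd}(S)$. Write $d_S(x)=\inf_{s\in S}\|x-s\|$, and let
$$b_S=d_S-d_{S^c}$$
be the *signed distance*. Denote by $B(c,r)$ the closed ball with center $c$ and radius $r$, and put
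$$\mathcal B_S=\{(c,r)\colon r\ge0,\ B(c,r)\subset S\}.$$
Radius zero is allowed, so $S$ may have empty interior.

**Proposition 3.1.** *For every nonempty proper subset $S$ of $\mathbb R^d$,*
$$b_S(x)=\inf_{(c,r)\in\mathcal B_S}\bigl(\|x-c\|-r\bigr),\tag{1}$$
*and*
$$d_S=\max\{0,b_S\},\qquad d_{S^c}=\max\{0,-b_S\},\qquad d_{\operatorname{bd}(S)}=|b_S|.\tag{2}$$

**Proof.** Take $(c,r)\in\mathcal B_S$ and put $\delta=\|x-c\|-r$. If $\delta\ge0$, the ball $B(c,r)$ has a point at distance $\delta$ from $x$, so $b_S(x)\le d_S(x)\le\delta$. If $\delta<0$, then $B(x,-\delta)\subset B(c,r)\subset S$, so $b_S(x)=-d_{S^c}(x)\le\delta$. Thus $b_S(x)$ is at most the infimum. The value $b_S(x)$ is approached by balls of radius zero when $d_{S^c}(x)=0$, and by balls centered at $x$ otherwise. This proves (1).

At every point, one of $d_S$ and $d_{S^c}$ vanishes. This gives the first two identities in (2), and also $|b_S|=\max\{d_S,d_{S^c}\}$. The boundary lies in the closures of both $S$ and $S^c$, so $d_{\operatorname{bd}(S)}\ge|b_S|$. It meets every segment joining a point of $S$ to a point of $S^c$, so $d_{\operatorname{bd}(S)}\le|b_S|$. □

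## 4. The location model.

In the model of [2], a nonempty object $S\subset\mathbb R^2$ is translated by a vector $u$ from a compact set $U$ and then rotated through an angle $\alpha$. The points $a_1,\dots,a_n$ attract it, and $a_{n+1},\dots,a_{n+m}$ repel it. Put $t=(u,\alpha)$ and $\Gamma=\operatorname{conv}(U)\times[0,2\pi]$, and let $Q_\alpha$ be the rotation through $\alpha$. The distance from $a_i$ to the moved object is $d_S(f_i(t))$, where
$$f_i(u,\alpha)=Q_{-\alpha}a_i-u.$$
Each component of $f_i$ becomes convex on adding $\frac12\|a_i\|\alpha^2$, as one sees by differentiating twice. So $f_i$ has an explicit DC decomposition.

Given $p\ge1$, the function to be minimized is
$$F=h^+(\Psi_1,\dots,\Psi_n)-h^-(\Psi_{n+1},\dots,\Psi_{n+m}),\qquad\Psi_i=(d_S\circ f_i)^p.$$
Here $h^+$ and $h^-$ are gauges, that is, finite nonnegative sublinear functions. Proposition 2.1 deals with both the gauges and the power. The next statement is Proposition 4.2 of [2].

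**Proposition 4.1.** *Let $\Psi_i=\Psi_i^+-\Psi_i^-$ be DC decompositions. Choose $M_i\ge\max\{h^+(e_i),h^+(-e_i)\}$ for $i\le n$ and $M_i\ge\max\{h^-(e_{i-n}),h^-(-e_{i-n})\}$ for $i>n$. With $V=\sum_{i=1}^{n+m}M_i(\Psi_i^++\Psi_i^-)$, the objective has the DC decomposition*
$$F=\bigl(h^+(\Psi_1,\dots,\Psi_n)+V\bigr)-\bigl(h^-(\Psi_{n+1},\dots,\Psi_{n+m})+V\bigr).$$

**Proof.** A sublinear function $h$ satisfies $-sh(-e_i)\le h(x+se_i)-h(x)\le sh(e_i)$ for $s\ge0$. Apply Proposition 2.1 to each gauge and add the remaining terms of $V$, which are convex. □

**Proposition 4.2.** *Let $\varphi=\varphi^+-\varphi^-$ be a DC decomposition with $0\le\varphi\le a$ on $\Gamma$, where $a>0$. For $p\ge1$ and $K\ge pa^{p-1}$, the power $\varphi^p$ has the DC decomposition*
$$\varphi^p=\bigl(\varphi^p+K(\varphi^++\varphi^-)\bigr)-K(\varphi^++\varphi^-).$$

**Proof.** Extend $s^p$ from $[0,a]$ by $0$ on the left and by $a^p+K(s-a)$ on the right. The extension is convex and $K$-Lipschitz, so Proposition 2.1 applies. □

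**Remark 4.1.** Proposition 4.3 of [2], as printed, subtracts $K(a+\varphi^--\varphi^+)$ instead. That function need not be convex: for $S=\{0\}$ and $f(t)=t$ it is $K(a-\|t\|)$. Proposition 4.2 is a corrected form with the same constant.

In the model, $d_S\circ f_i$ is bounded because $\Gamma$ is compact. It therefore remains only to decompose $d_S\circ f$.

## 5. DC decompositions for the distance.

Fix a map $f\colon\Gamma\to\mathbb R^d$ with DC decomposition $f=f^+-f^-$, and define the convex function
$$v=\sum_{j=1}^d(f_j^++f_j^-).$$

### 5.1. Convex set, complement, and boundary.

**Proposition 5.1 (Main Result).** *Let $S$ be a nonempty proper convex subset of $\mathbb R^d$. Then $w=b_S\circ f+v$ is convex, and the following are DC decompositions:*
$$d_S\circ f=\max\{v,w\}-v,\tag{3}$$
$$d_{S^c}\circ f=\max\{v,w\}-w,\tag{4}$$
$$d_{\operatorname{bd}(S)}\circ f=2\max\{v,w\}-(v+w).\tag{5}$$

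**Proof.** By (1),
$$w(t)=\inf_{(c,r)\in\mathcal B_S}\bigl(\|f(t)-c\|+v(t)-r\bigr).$$
The set $\mathcal B_S$ is convex, since it is defined by the conditions $r\ge0$ and $c+re\in S$ for all $\|e\|\le1$. The function being minimized is convex in $(t,c,r)$, by Proposition 2.1 applied to the norm, with $M_j=1$, and to the decomposition
$$f(t)-c=\bigl(f^+(t)-\tfrac c2\bigr)-\bigl(f^-(t)+\tfrac c2\bigr).$$
Hence $w$ is convex by partial minimization. Since $b_S\circ f=w-v$, formulas (3)–(5) are the identities (2). □

The set $S$ need not be closed or bounded. In the excluded case $S=\mathbb R^d$, one has $d_S\circ f=v-v$, and the complement and boundary are empty.

**Remark 5.1.** The object may depend on $t$. Suppose that each $S(t)$ is nonempty and proper and that $\{(t,x)\colon t\in\Gamma,\ x\in S(t)\}$ is convex. Then $\{(t,c,r)\colon t\in\Gamma,\ (c,r)\in\mathcal B_{S(t)}\}$ is convex, and the same proof applies. For instance, one may take $S(t)=\lambda S$, where $S$ is as in Proposition 5.1 and $\lambda>0$ is a coordinate of $t$.

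### 5.2. Agreement with the original formulas.

We now check that (3)–(5) have exactly the convex parts stated in [2]. Let $\Omega$ be the set of pairs $(a,\beta)$ such that $\|a\|=1$ and $\langle a,\cdot\rangle\ge\beta$ on $S$, with equality at some point of the closure of $S$. Put
$$\mu(x)=\min_{(a,\beta)\in\Omega}\bigl(\langle a,x\rangle-\beta\bigr).$$
The three decompositions in [2] are
$$\varphi^+-\varphi^-,\qquad\psi^+-\psi^-,\qquad\max\{\varphi^++\psi^-,\varphi^-+\psi^+\}-(\varphi^-+\psi^-),$$
where
$$\varphi^+=d_S\circ f+v,\quad\varphi^-=v,\quad\psi^+=v-\min\{0,\mu\circ f\},\quad\psi^-=v-\mu\circ f.$$
It suffices to verify the classical identity $\mu=-b_S$, since it gives $\varphi^+=\psi^+=\max\{v,w\}$ and $\psi^-=w$.

If $(a,\beta)\in\Omega$ and $(c,r)\in\mathcal B_S$, then $c-ra\in S$, and so $\langle a,x\rangle-\beta\ge r-\|x-c\|$. By (1), $\langle a,x\rangle-\beta\ge-b_S(x)$.

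To attain equality, take $y\in\operatorname{bd}(S)$ nearest to $x$, so that $\|x-y\|=|b_S(x)|$. If $b_S(x)\le0$, any supporting hyperplane at $y$ gives $\langle a,x-y\rangle\le\|x-y\|=-b_S(x)$. If $b_S(x)>0$, then $y$ is the projection of $x$ onto the closure of $S$. The vector $a=(y-x)/\|y-x\|$ then defines a supporting hyperplane at $y$, and $\langle a,x-y\rangle=-b_S(x)$. Thus the minimum exists and equals $-b_S(x)$.

### 5.3. Other sets.

The distance to a semicircle is written in [2] as the norm of a vector with DC components. In polar coordinates the same idea covers every arc of at most 180 degrees, and monotonicity shortens the resulting decomposition.

**Proposition 5.2 (Arc).** *Let $d=2$, $R>0$, $0\le\theta\le\pi/2$, and $A=\{R(\cos\beta,\sin\beta)\colon|\beta|\le\theta\}$. With $\sigma(x)=\max_{|\beta|\le\theta}(x_1\cos\beta+x_2\sin\beta)$, one has the DC decomposition*
$$d_A\circ f=(d_A\circ f+\sigma\circ f+2v)-(\sigma\circ f+2v).$$

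**Proof.** Both $\sigma$ and $\kappa(x)=\max\{0,|x_2|\cos\theta-x_1\sin\theta\}$ are convex. Write $x=\rho(\cos\omega,\sin\omega)$ with $\rho\ge0$ and $|\omega|\le\pi$, and put $\gamma=\max\{0,|\omega|-\theta\}$. Then $\sigma(x)=\rho\cos\gamma$ and $\kappa(x)=\rho\sin\gamma$, so
$$d_A(x)=\sqrt{\rho^2+R^2-2R\sigma(x)}=\|(\sigma(x)-R,\kappa(x))\|.\tag{6}$$
The function $(y,z)\mapsto\|(y-R,z)\|+y$ is convex and nondecreasing on $\mathbb R\times[0,\infty)$. Hence $d_A+\sigma$ is convex. Since $d_A$ and $\sigma$ are 1-Lipschitz, Proposition 2.1 applies with $M_j=2$ to both $d_A+\sigma$ and $\sigma$. □

For an arc in another position, move $\sigma$ by the same rigid motion. This preserves convexity and Lipschitz constants.

**Remark 5.2.** For $\theta=\pi/2$ one has $\sigma(x)=\|(\max\{0,x_1\},|x_2|)\|$ and $\kappa(x)=\max\{0,-x_1\}$. Start from
$$\max\{0,\pm f_1\}=\max\{f_1^+,f_1^-\}-f_1^\mp,\qquad|f_2|=2\max\{f_2^+,f_2^-\}-(f_2^++f_2^-),$$
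and apply Proposition 2.1 first to the norm in $\sigma$ and then to the norm in (6). The result is the decomposition in Proposition 5.9 of [2], except that the separate summand $f_1^+$ in the function $q_1^-$ printed there becomes $f_1^-$. This correction is needed. For $f_1^+=1$, $f_1^-=t^2$, and $f_2^\pm=0$, the function subtracted in the printed version equals $7-R-t^2$ on $[-1,1]$.

Unions are treated by the usual rule for a minimum, exactly as in [2].

**Proposition 5.3 (Finite Union).** *Let $S=S_1\cup\dots\cup S_q$, and let $d_{S_j}\circ f=\rho_j^+-\rho_j^-$ be DC decompositions. Then so is*
$$d_S\circ f=\sum_{j=1}^q\rho_j^+-\max_{1\le j\le q}\Bigl(\rho_j^-+\sum_{l\ne j}\rho_l^+\Bigr).$$

**Proof.** Both terms are convex, and their difference is $\min_j(\rho_j^+-\rho_j^-)$. □

An arc of more than 180 degrees is the union of its two halves. Together with §4, these results give an explicit DC decomposition of $F$, for every $p\ge1$, whenever the object is a finite union of closed circular arcs, nonempty proper convex sets, and complements or boundaries of such convex sets.

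## 6. Examples.

The special decompositions listed in [2] follow from the same statements.

**Example 6.1 (Disk and Circle).** For $S=B(C,R)$ one has $w=\|f-C\|-R+v$. Formulas (3) and (5) are Propositions 5.2 and 5.8 of [2], up to a constant added to both convex parts. By Remark 5.1, the radius may be a decision variable, as in the circle-fitting problems solved there.

**Example 6.2 (Half-Plane and Line).** Let $S=\{x\colon\langle a,x\rangle\le\beta\}$ with $a\ne0$, and put $g^-=\sum_j|a_j|(f_j^++f_j^-)+\beta$. By Proposition 2.1 with $M_j=|a_j|$, the function $g^+=\langle a,f\rangle-\beta+g^-$ is convex. Since $b_S\circ f=(g^+-g^-)/\|a\|$, formulas (3) and (5) remain valid with $g^-/\|a\|$ and $g^+/\|a\|$ in place of $v$ and $w$. These are Propositions 5.4 and 5.3 of [2].

**Example 6.3 (Segment).** For $S=[-L,L]\times\{0\}$ with $L\ge0$, one has $d_S(x)=\|(\max\{0,|x_1|-L\},x_2)\|$. With $g^-=f_1^++f_1^-$,
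$$\max\{0,|f_1|-L\}=\max\bigl\{2\max\{f_1^+,f_1^-\}-L,\ g^-\bigr\}-g^-$$
is a DC decomposition. One application of Proposition 2.1 to the norm gives Proposition 5.5 of [2].
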